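\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{corollary}{Corollary}
\algtext*{EndWhile}
\algtext*{EndIf}
\algtext*{EndFor}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Near-Optimal Kinodynamic Planning for Lipschitz Systems by Smoothed Flows in State-Cost Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the worst-case running time exponent of optimal kinodynamic planning by forward simulation, up to an additive constant that does not depend on dimension. The setting has $d$ state variables, $m$ controls, a fixed horizon, arbitrary obstacles, and dynamics and costs that are bounded and Lipschitz with a known constant. A randomized planner is given that returns a feasible trajectory costing at most $\epsilon$ more than the best trajectory of clearance $\epsilon$. For fixed $d$ and $m$ it makes $O(\epsilon^{-(d+m)})$ simulator calls, which is proven to be optimal in the worst case. Its expected running time is $\epsilon^{-(d+m+4)}$ up to logarithmic factors. The standard guarantees for pruning and grid methods have $2d$ in the exponent, because they commit a rounding error at every time step. The new planner avoids this by drawing control sequences from a smoothed flow in state-cost space, in such a way that the gaps between simulated motions cancel.
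\end{abstract}

\section{Introduction}

A general-purpose optimal planner should need little more than a simulator and a collision checker. Hauser and Zhou~\cite{HZ} showed how to build one without a steering function: append the cost-to-come to the state, and run a feasible planner in the resulting \emph{state-cost space} under a decreasing cost bound. They also asked how long it takes to come within $\epsilon$ of the optimum. Under assumptions on the feasible planner and the geometry of the problem, they derived an expected time of $O(\epsilon^{-2}\ln\ln\epsilon^{-1})$. Asymptotic optimality has since been proven from Lipschitz continuity and clearance alone~\cite{KGSBBH}, but to our knowledge the best attainable rate in that setting has remained unknown.

The difficulty is that simulated motions do not meet. To keep its search small, a planner must let one state stand in for its neighbors, and each substitution displaces the rest of the trajectory. A trajectory of accuracy $\epsilon$ has about $1/\epsilon$ steps, so the usual analysis allows substitutions only at distance $\epsilon^2$. This gives $\epsilon^{-2d}$ cells in $d$ dimensions, the \emph{square} of the number needed to describe the reachable set to accuracy $\epsilon$.

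This paper shows that the squaring can be avoided, without assuming controllability, differentiability, or convexity. Suppose that the horizon is fixed, and that the dynamics and costs are bounded and Lipschitz with a known constant. Measure suboptimality against trajectories of clearance $\epsilon$. For fixed state dimension $d$ and control dimension $m$, with $\tO$ hiding powers of $\log(1/\epsilon)$, we prove the following.
\begin{itemize}
\item A planner that simulates only from states it has already reached can attain suboptimality $\epsilon$ with $O(\epsilon^{-(d+m)})$ simulator calls and $\tO(\epsilon^{-(d+m+4)})$ expected time (Theorem~\ref{thm:main}).
\item Every such planner needs $\Omega(\epsilon^{-(d+m)})$ calls in the worst case. For $d\ge2$ this holds even if it only has to find a feasible trajectory when one of clearance $\epsilon$ exists (Theorem~\ref{thm:lower}).
\end{itemize}
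Hence the optimal time exponent lies between $d+m$ and $d+m+4$. For $d\ge 2$, the equivalence between optimal and feasible planning in~\cite{HZ} also takes a quantitative form: the two tasks need the same order of simulator calls.

The planner assigns weights to short motion fragments so that, after blurring at scale $\epsilon$, the fragments leaving each time step cover those arriving at it. These are linear conditions on the weights. A particle can then pass from fragment to fragment while \emph{keeping} its offset from them, and the balance conditions keep that offset small. The controls collected by the particle are run on the simulator. Each run reveals new dynamics, an obstacle, or information about the final cost.

\section{Background and Related Work}

The AO-$x$ method~\cite{HZ} was developed for the forward-propagating planners RRT~\cite{LK} and EST~\cite{HKLR}. Kleinbort et al.~\cite{KGSBBH} proved that the failure probability of AO-RRT decays exponentially, with constants that depend on the tolerance and on a reference trajectory. SST~\cite{LLB} keeps its tree small by pruning, and the effect of pruning on its analysis was recently reexamined in~\cite{MF}. Deshpande and How~\cite{DH} point out the lack of finite-sample theory for this family. They give such a theory for differentially flat systems, with bounds on the command set that are exponential in the inverse tolerance.

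The closest general guarantees come from methods that keep one state per grid cell. These include the planners of~\cite{BL,PF} and the set-valued Euler scheme~\cite{BR,RW}. With time step $h$ and cell width $\rho$, the standard error estimate is at best $O(h+\rho/h)$. This leads to $\rho\approx\epsilon^2$ and work $\epsilon^{-(2d+m+1)}$. The adaptive boundary-tracking scheme of~\cite{RW} stores fewer cells but keeps $\rho\propto h^2$, and the $O(\sqrt\rho)$ estimate for monotone Hamilton--Jacobi schemes~\cite{CL} calls for the same width. Unbiased rounding, as in Markov chain approximation~\cite{KD}, replaces $\rho/h$ by $\rho/\sqrt h$ and so lowers $2d$ to $3d/2$. We know of no earlier running time bound for general Lipschitz systems in which the coefficient of $d$ is one.

Several of our tools are borrowed. Linear programs over occupation measures are classical in optimal control~\cite{Vinter,LHPT}. Mollifying a flow and following the result is the idea behind the superposition principle~\cite{AGS}, and Krylov's regularization~\cite{Krylov} is its dual counterpart. Planning over fragments that do not meet appears in~\cite{SK,HOT}, and convex interpolation of sampled trajectories in~\cite{VATM}. Directing a simulator toward unexplored cells follows~\cite{KKL}, where the planning step is left to an oracle. In view of that work the bound on simulator calls is natural, and our main contribution is the bound on computation. We also use a vector balancing argument~\cite{BG}, a solver for box-simplex games~\cite{Sherman,JT}, and a version of congestion balancing from dynamic graph algorithms~\cite{BGS}. The lower bounds hide a small bump in the data, as is customary~\cite{CT}.

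\section{Theoretical Formulation}

We first relate trajectories to flows in both directions, then give the planner and bound its running time.

\subsection{Terminology}

Throughout, $|\cdot|$ is the maximum norm and $[s]_+=\max(s,0)$.

\begin{defn}
A \emph{Lipschitz planning problem} $P$ has state space $\R^d$, control set $U=[0,1]^m$ with $d,m\ge1$, start $x_I$, and arbitrary free and goal sets $F,G\subseteq\R^d$. A trajectory satisfies $y(0)=x_I$ and $y'=D(y,u)$ on $[0,1]$ for a measurable control $u$. It is \emph{feasible} if it stays in $F$ and ends in $G$. Its cost is
\[
C(y)=\int_0^1L(y(s),u(s))\,ds+\Phi(y(1)).
\]
The functions $f=(D,L)$ and $\Phi$ are bounded by a known constant $\Lambda\ge1$ and are $\Lambda$-Lipschitz in each argument.
\end{defn}

\begin{defn}
A \emph{planner} grows a tree rooted at $x_I$. A \emph{simulator call} names a node, a constant control, and a duration. If the motion leaves $F$, the answer is only ``collision''. Otherwise the answer is a new node $x$, its cost-to-come, and the value $\phi(x)$, which is $\Phi(x)$ on $G$ and $\infty$ elsewhere. The planner has no other access to $D,L,\Phi,F,G$, and any trajectory it returns must be a path of its tree.
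\end{defn}

Running time counts simulator calls, operations on real numbers, and uniform random draws at unit cost. The notations $O$, $\Omega$ and $\tO$ treat $d,m,\Lambda$ as fixed.

\begin{defn}
A trajectory $y$ is \emph{$\epsilon$-clear} if the closed $\epsilon$-ball about $y(s)$ lies in $F$ for all $s$, and the one about $y(1)$ lies in $G$. Let $C^*_\epsilon$ be the infimum cost of $\epsilon$-clear trajectories, and $C^*$ that of feasible ones. To \emph{solve} $(P,\epsilon)$ is to return a feasible trajectory of cost at most $C^*_\epsilon+\epsilon$ whenever $C^*_\epsilon<\infty$.
\end{defn}

Fix $\epsilon\in(0,1/2]$, let $n=d+1$, and set
\begin{align*}
K&=\lceil 48n\Lambda \mathrm{e}^{6\Lambda}/\epsilon\rceil, & h&=1/K,\\
r_t&=3h(1+6\Lambda h)^t, & r&=3n\mathrm{e}^{6\Lambda}h.
\end{align*}
For $0\le t\le K$ these satisfy
\begin{equation}\label{eq:radii}
r_t\le r,\qquad (\Lambda+1)h\le r\le \epsilon/(16\Lambda).
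\end{equation}
Let $U_h\subset U$ be a set of $B$ controls such that
\begin{equation}\label{eq:net}
\dist\big(f(x,u),\conv f(x,U_h)\big)\le\Lambda h\quad\text{for all }x,u.
\end{equation}
A grid of spacing $h$ works, with $B=O(\epsilon^{-m})$. If $f$ is affine in $u$, the $2^m$ vertices of $U$ suffice.

\subsection{Motion fragments in state-cost space}

A point $z\in\R^n$ of state-cost space has a state part $x(z)$ and a cost part $c(z)$. The start is $z_I=(x_I,0)$. Let $\Delta(x,u)\in\R^n$ be the change in state and cost when $u$ is applied at $x$ for time $h$. Then $|\Delta|\le\Lambda h$ and $|\Delta(x,u)-hf(x,u)|\le\Lambda^2h^2$. Gr\"onwall's inequality and $\mathrm{e}^{\Lambda h}-1\le2\Lambda h$ give
\begin{equation}\label{eq:lip}
|\Delta(x,u)-\Delta(x',u)|\le2\Lambda h\,|x-x'|.
\end{equation}
The \emph{true path} of controls $u_0,u_1,\dots$ is $\zeta_0=z_I$, $\zeta_{t+1}=\zeta_t+\Delta(x_t,u_t)$, where $x_t=x(\zeta_t)$.

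By \eqref{eq:lip}, borrowing a \emph{displacement} from a state at distance $O(h)$ causes an error of only $O(h^2)$. This may be done at every step.

\begin{lemma}\label{lem:track}
Let $s\le K$. Suppose that $|p_0-z_I|\le2h$, that $|z_t-p_t|\le h$ for $t\le s$, and that for $t<s$
\[
p_{t+1}=p_t+\Delta(a_t,u_t),\qquad |a_t-x(z_t)|\le r_t+2h.
\]
Then $|\zeta_t-p_t|\le r_t-h$, and so $|\zeta_t-z_t|\le r_t$, for $t\le s$.
\end{lemma}
\begin{proof}
The claim holds at $t=0$. If it holds at $t$, then $|x_t-a_t|\le2r_t+2h\le3r_t$. By \eqref{eq:lip}, $|\zeta_{t+1}-p_{t+1}|\le r_t-h+6\Lambda hr_t=r_{t+1}-h$.
\end{proof}

We also need to discretize controls. For related first-order estimates see~\cite{Sandberg,SBD}. The rounding in the proof is that of B\'ar\'any and Grinberg~\cite{BG}.

\begin{lemma}\label{lem:controls}
Let $y$ be a trajectory, and let $\hat y$ be $y$ with its cost-to-come appended. There are $u_0,\dots,u_{K-1}\in U_h$ whose true path satisfies $|\zeta_t-\hat y(th)|\le r$ for all $t\le K$.
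\end{lemma}
\begin{proof}
Write $y_t=y(th)$. During step $t$, the velocity of $\hat y$ is within $\Lambda^2h+\Lambda h$ of $\conv f(y_t,U_h)$. So some $v_t$ in this convex set has $|\hat y((t+1)h)-\hat y(th)-hv_t|\le2\Lambda^2h^2$.

For $t=1,\dots,K$ in turn, we maintain probability vectors $\theta_0,\dots,\theta_{t-1}$ on $U_h$ with
\[
\sum_{j<t}\sum_u\theta_j(u)f(y_j,u)=\sum_{j<t}v_j .
\]
Stage $t$ starts by appending a vector that represents $v_{t-1}$. Suppose that $n+1$ of the vectors are not point masses. Each allows a transfer of weight between two of its support points, and some nontrivial combination of these transfers preserves the $n$ equations. Apply it until an entry vanishes. Repeat until at most $n$ vectors are not point masses.

After the last stage, pick $u_j$ in the support of $\theta_j$. Point masses are never altered, so all but $n$ of the first $t$ vectors were final at the end of stage $t$. Hence $|\sum_{j<t}(f(y_j,u_j)-v_j)|\le2n\Lambda$. By \eqref{eq:lip}, the errors $\eta_t=|\zeta_t-\hat y(th)|$ satisfy
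\[
\eta_t\le(2n\Lambda+3\Lambda^2)h+2\Lambda h\sum_{j<t}\eta_j .
\]
Thus $\eta_t\le(2n\Lambda+3\Lambda^2)\mathrm{e}^{2\Lambda}h\le r$.
\end{proof}

\subsection{Equivalence of trajectories and smoothed flows}

{\bf Kernel.} Let $q\ge2$ be the least integer for which
\begin{equation}\label{eq:tau}
\tau:=7n(2q)^n(2/\pi)^q\le\frac1{16(2K+3)} .
\end{equation}
Then $q=O(\log K)$. Let $\Gamma=z_I+(h/q)\Z^n$, and scale Lebesgue measure on $\R^n$ so that a cell of $\Gamma$ has volume one.

Let $\beta$ be the $q$-fold convolution of the indicator of $[-\frac12,\frac12]$ on the real line (a B-spline), and put
\[
k(p)=\prod_{i=1}^n\beta(qp_i/h),\qquad \kappa=k*k .
\]
Both are even probability densities. The kernel $k$ vanishes unless $|p|<h/2$, and $\kappa$ vanishes unless $|p|<h$. Also $\sum_{\gamma\in\Gamma}k(\gamma-p)=1$ for all $p$. The next lemma says that smoothing through the lattice almost commutes with arbitrary translations.

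\begin{lemma}\label{lem:kernel}
Let $E(p,p')=\sum_{\gamma\in\Gamma}k(\gamma-p)k(\gamma-p')-\kappa(p-p')$. For each $p$, the sum of $|E(p,p')|$ over $p'$ in any translate of $\Gamma$ is at most $\tau$, and $\int|E(p,p')|\,dp'\le\tau$.
\end{lemma}
\begin{proof}
Work first in one dimension with lattice $\Z$, and let $g(s)=\beta(s-p)\beta(s-p')$. Its Fourier transform has $\hat g(0)=(\beta*\beta)(p-p')$ and
\[
|\hat g(j)|\le\int|\hat\beta(\omega)\hat\beta(j-\omega)|\,d\omega,\quad \hat\beta(\omega)=\Big(\frac{\sin\pi\omega}{\pi\omega}\Big)^{q}.
\]
One of $|\omega|$ and $|j-\omega|$ is at least $|j|/2$, and $\int|\hat\beta|\le1$. Hence $|\hat g(j)|\le2(2/(\pi|j|))^q$ for $j\neq0$. Poisson summation gives
\[
\Big|\sum_{j\in\Z} g(j)-\hat g(0)\Big|\le4(2/\pi)^q\sum_{j\ge1}j^{-2}\le7(2/\pi)^q .
\]
Both terms on the left lie in $[0,1]$, so taking products over coordinates gives $|E|\le7n(2/\pi)^q$. Finally, $E(p,p')=0$ unless $|p-p'|<h$. This open cube has volume $(2q)^n$ and holds at most $(2q)^n$ points of any translate of $\Gamma$.
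\end{proof}

{\bf Sites.} The planner records the cost $\bar c$ of its best solution, initially $\infty$, and three growing lists of tree states:
\begin{itemize}
\item \emph{probes}, at which $\Delta(x,u)$ is known for all $u\in U_h$;
\item \emph{hazards}, from which some step of duration $h$ collided;
\item \emph{endpoints}, which were reached at time $1$.
\end{itemize}
A \emph{site} in \emph{layer} $t\in\{0,\dots,K\}$ is a pair $\sigma=(t,z)$ with $z\in\Gamma$ and $|z-z_I|\le\Lambda+1$. Let $V$ be the number of sites. Each has one of three statuses.
\begin{itemize}
\item For $t<K$, it is \emph{closed} if a hazard lies within $r+h$ of $x(z)$. For $t=K$, it is closed if some endpoint $x$ within $r+h$ of $x(z)$ has $c(z)+\phi(x)\ge\bar c-\epsilon/2$. This inequality always holds when $\phi(x)=\infty$.
\item It is \emph{open} if it is not closed, $t<K$, and a probe lies within $r_t+h$ of $x(z)$.
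\item Otherwise it is a \emph{frontier} site.
\end{itemize}
As the lists grow and $\bar c$ falls, a status can only advance in the order frontier, open, closed.

{\bf Flows.} An open site $(t,z)$ has one \emph{arc} for each $u\in U_h$ and each probe $a$ within $r_t+2h$ of $x(z)$. This arc has tail $z$ and head $z+\Delta(a,u)$. Heads are not rounded to the lattice.

Let $\nu_0=\sum_{z\in\Gamma}k(z-z_I)\delta_z$. A frontier site $(t,z)$ is \emph{active} if $z$ is within $h$ of the head of an arc of layer $t-1$ or, for $t=0$, of an atom of $\nu_0$. An active frontier site has a single arc, called a \emph{stop}, with tail $z$ and no head. Other sites have no arcs.

\begin{defn}
A \emph{flow} $w$ gives the arcs nonnegative weights of total at most $K+1$. Write $w_\sigma$ for the total weight at site $\sigma$. Let $\mu_t$ be the weighted sum of point masses at the tails of layer $t$, and $\nu_{t+1}$ the weighted sum at the heads of layer $t$. The \emph{deficit} of $w$ is
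\[
R(w)=\sum_{t=0}^K\sum_{\gamma\in\Gamma}\big[\,k*(\nu_t-\mu_t)(\gamma)\,\big]_+ .
\]
\end{defn}

Algorithm~\ref{alg:draw} turns a flow into a control sequence. It uses the densities $\inn_t=\kappa*\nu_t$ and $\out_t=\kappa*\mu_t$, and writes $z_e,a_e,u_e$ for the tail, probe and control of arc $e$. The particle $p_t$ moves by the displacement of the chosen arc, and is never moved onto the arc itself.

\begin{algorithm}
\caption{Draw($w$)}\label{alg:draw}
\begin{algorithmic}[1]
\State Sample $p_0$ with density $\inn_0$.
\For{$t=0,1,\dots,K$}
\State Choose arc $e$ of layer $t$ with probability
\Statex \hfil $w_e\,\kappa(p_t-z_e)/\max(\inn_t(p_t),\out_t(p_t))$.
\State With the remaining probability, fail.
\State If $e$ is a stop, return the arcs chosen so far.
\State Let $p_{t+1}=p_t+\Delta(a_e,u_e)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Flows to trajectories]\label{thm:sound}
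Draw($w$) fails with probability at most $R(w)+1/16$, and uses each site $\sigma$ with probability at most $w_\sigma$. If it returns arcs with tails $z_0,\dots,z_s$, then the true path of their controls has $|\zeta_t-z_t|\le r_t$ for all $t\le s$.
\end{theorem}
\begin{proof}
We claim that on the event that layer $t$ is reached, $p_t$ has density at most $\inn_t$. This is true for $t=0$. If it is true for $t$, then on the event that arc $e$ is chosen, $p_t$ has density at most $w_e\kappa(\cdot-z_e)$. Translating by $\Delta(a_e,u_e)$ and summing over arcs with heads proves the claim for $t+1$. Integrating the same bound shows that $e$ is chosen with probability at most $w_e$.

By the claim, failure occurs in layer $t$ with probability at most $\int[\inn_t-\out_t]_+$. The definition of $E$ gives
\begin{multline*}
\inn_t(p)-\out_t(p)=\sum_{\gamma}k(\gamma-p)\;k*(\nu_t-\mu_t)(\gamma)\\
-\int E(p',p)\,d(\nu_t-\mu_t)(p').
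\end{multline*}
Take positive parts, integrate over $p$, and sum over $t$. The measures $\mu_t$ and $\nu_t$ have combined mass at most $2K+3$. By Lemma~\ref{lem:kernel} and \eqref{eq:tau}, the failure probability is at most $R(w)+(2K+3)\tau\le R(w)+1/16$. The last assertion follows from Lemma~\ref{lem:track}.
\end{proof}

For the converse, we need one set of site weights that remains valid while the planner learns.

\begin{theorem}[Trajectories to flows]\label{thm:complete}
Consider any finite history of the three lists and of $\bar c$. Suppose that some $\epsilon$-clear trajectory $y$ has $C(y)\le\bar c-\epsilon$ at the end of it. Then there are numbers $w^*_\sigma\ge0$ with sum $K+1$ such that, at every moment of the history, some flow $w$ has $R(w)\le1/16$ and $w_\sigma\le w^*_\sigma$ for all $\sigma$.
\end{theorem}
\begin{proof}
Take controls $u_t$ from Lemma~\ref{lem:controls}, and let $p_0=z_I$. Given $p_t$, let $Z_t=\{z\in\Gamma:k(z-p_t)>0\}$. For $t<K$, let $a_t$ be the earliest probe in the whole history that lies within $r_t+h$ of $x(z)$ for some $z\in Z_t$. If there is none, let $a_t=x(p_t)$. In either case $a_t$ is within $r_t+2h$ of $x(z)$ for \emph{every} $z\in Z_t$. Put $\Delta_t=\Delta(a_t,u_t)$ and $p_{t+1}=p_t+\Delta_t$.

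Since $|p_t-z_I|\le\Lambda$, the pairs $(t,z)$ with $z\in Z_t$ are sites. Define $w^*_{(t,z)}=k(z-p_t)$, which sums to one in each layer. Lemmas~\ref{lem:track} and~\ref{lem:controls} give $|z-\hat y(th)|\le2r$ for $z\in Z_t$.

None of these sites is ever closed. A step that starts within $r+h$ of $x(z)$ stays within $3r+h+\Lambda h\le4r<\epsilon$ of $y(th)$, so it cannot collide. For $t=K$, an endpoint $x$ within $r+h$ of $x(z)$ is within $4r$ of $y(1)$. It therefore lies in $G$, and by \eqref{eq:radii},
\[
c(z)+\phi(x)\le C(y)+2r+4\Lambda r\le C(y)+\tfrac{3\epsilon}8<\bar c-\tfrac\epsilon2 .
\]

Now fix a moment of the history. If $(t,z)$ with $z\in Z_t$ is open, then $a_t$ is a probe that has already been recorded. Put weight $w^*_{(t,z)}$ on its arc $(a_t,u_t)$. If it is a frontier site, put that weight on a stop, temporarily allowing stops at inactive sites. Then $\mu_0=\nu_0$, and for $t<K$ and $\gamma\in\Gamma$,
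\begin{align*}
k*\nu_{t+1}(\gamma)&\le\sum_{z\in\Gamma}k(z-p_t)\,k(\gamma-z-\Delta_t)\\
&=\kappa(\gamma-p_{t+1})+E(p_t,\gamma-\Delta_t),\\
k*\mu_{t+1}(\gamma)&=\kappa(\gamma-p_{t+1})+E(p_{t+1},\gamma).
\end{align*}
By Lemma~\ref{lem:kernel} the deficit is at most $2K\tau\le1/16$. Finally, remove the stops at inactive sites. This changes $k*\mu_t$ only where $k*\nu_t=0$, so the deficit is unchanged.
\end{proof}

\subsection{Bounded-suboptimality planning with smoothed flows}

A successful draw, ending with a stop in layer $s$, is \emph{executed} as follows. Simulate its controls $u_0,\dots,u_{s-1}$ from the root.
\begin{enumerate}
\item If step $t$ collides, record $x_t$ as a hazard and go no further.
\item If $s<K$, apply every control of $U_h$ at $x_s$ for time $h$. Record $x_s$ as a hazard if one of them collides, and as a probe otherwise.
\item If $s=K$, record $x_K$ as an endpoint, and replace $\bar c$ by $\min(\bar c,\,c(\zeta_K)+\phi(x_K))$.
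\end{enumerate}
The third case is the cost-lowering step of AO-$x$~\cite{HZ}. Here its only effect is to close sites in the last layer.

There may be about $\epsilon^{-d}$ executions, so computing a new flow after each one would bring back the exponent $2d$. Instead we keep the flow spread out, so that it stays useful for many executions. Following the idea of~\cite{BGS}, each site has a capacity $b_\sigma$ that is raised only when needed. The planner approximately minimizes
\[
\Psi(w)=R(w)+\sum_\sigma[w_\sigma-b_\sigma]_+ .
\]
This is the maximum, over multipliers $\pi_{t,\gamma},\alpha_\sigma\in[0,1]$, of
\begin{equation}\label{eq:game}
\sum_{t,\gamma}\pi_{t,\gamma}\;k*(\nu_t-\mu_t)(\gamma)+\sum_\sigma\alpha_\sigma(w_\sigma-b_\sigma).
\end{equation}
We fix $\alpha_\sigma=0$ at sites without arcs. The first sum in \eqref{eq:game} is at most $R(w)$. So a solution $(w;\pi,\alpha)$ of this game with duality gap at most $1/16$ satisfies, for every flow $w'$,
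\begin{equation}\label{eq:dual}
R(w')+\sum_\sigma\alpha_\sigma(w'_\sigma-b_\sigma)\ge\Psi(w)-\tfrac1{16}.
\end{equation}

Let $I$ be the least positive integer with
\begin{equation}\label{eq:I}
I>8(K+1)\log_2\big(V(1+I)\big),
\end{equation}
so that $I=O(K\log K)$. The planner is Algorithm~\ref{alg:main}. In it, a site is \emph{stale} if its status has changed since the current $w$ was computed.

\begin{algorithm}
\caption{Flow-Plan($P,\epsilon$)}\label{alg:main}
\begin{algorithmic}[1]
\State Let $b_\sigma=1/V$ for all sites, and $i=0$.
\While{$i<I$}
\State Solve the game \eqref{eq:game} to gap $1/16$, obtaining $w,\alpha$.
\If{$\Psi(w)>1/4$} \Comment{reweighting round}
\State Multiply each $b_\sigma$ by $1+\alpha_\sigma$, and increment $i$.
\Else \Comment{sampling round}
\While{the stale sites have total weight $<1/2$}
\State Run Draw($w$).
\State Execute it if it succeeds with no stale site.
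\EndWhile
\EndIf
\EndWhile
\State \Return the best solution found, if any.
\end{algorithmic}
\end{algorithm}

Let $N$ be the largest number of states, pairwise more than $h$ apart, that can be reached without collision in time at most $1$ (counting $x_I$ as reached). Then $N\le(2\Lambda K+1)^d=O(\epsilon^{-d})$.

\begin{lemma}\label{lem:count}
The probes are pairwise more than $h$ apart, and so are the hazards. There are at most $4N+11\Lambda/\epsilon$ executions.
\end{lemma}
\begin{proof}
When a draw is executed, none of its sites is closed and its last site is a frontier site. Also $|x_t-x(z_t)|\le r_t\le r$ by Theorem~\ref{thm:sound}. An earlier hazard within $h$ of a new hazard $x_t$ would have closed $(t,z_t)$. An earlier probe within $h$ of a new probe $x_s$ would have opened $(s,z_s)$. In the same way, the endpoints outside $G$ are pairwise more than $h$ apart. These three outcomes occur at most $N$ times each. At most $N$ further executions end more than $h$ from all earlier endpoints.

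In every remaining execution, $x_K$ lies in $G$ and is within $h$ of an earlier endpoint $x$. Since $(K,z_K)$ is not closed, $c(z_K)+\phi(x)<\bar c-\epsilon/2$. In particular $x\in G$, so $\bar c$ is finite. The new solution costs at most
\[
c(z_K)+r+\phi(x)+\Lambda h<\bar c-3\epsilon/8 .
\]
All solution costs lie in $[-2\Lambda,2\Lambda]$, so this happens at most $11\Lambda/\epsilon$ times.
\end{proof}

\begin{theorem}\label{thm:correct}
With probability one, Flow-Plan terminates after at most $9I+8$ rounds and solves $(P,\epsilon)$.
\end{theorem}
\begin{proof}
In a sampling round $R(w)\le1/4$. By Theorem~\ref{thm:sound}, each draw is executed with conditional probability at least
\begin{equation}\label{eq:accept}
1-\tfrac14-\tfrac1{16}-\tfrac12=\tfrac3{16}.
\end{equation}
By Lemma~\ref{lem:count}, every sampling round therefore ends almost surely.

In a reweighting round the right side of \eqref{eq:dual} exceeds $3/16$. Taking $w'=0$, for which $R(w')=1$, gives $\sum_\sigma\alpha_\sigma b_\sigma<1$. Hence the total capacity never exceeds $1+I$.

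When a sampling round ends, its stale sites have weight at least $1/2$. Since $\Psi(w)\le1/4$, they have capacity at least $1/4$. Capacities never decrease, and each site changes status at most twice. So there are at most $8(1+I)$ sampling rounds, in addition to the $I$ reweighting rounds.

Suppose that $\bar c>C^*_\epsilon+\epsilon$ at termination. Then Theorem~\ref{thm:complete} applies to the completed run. In each reweighting round, substituting its flow into \eqref{eq:dual} gives $\sum_\sigma\alpha_\sigma w^*_\sigma\ge1/8$. Consider the potential
\[
\sum_\sigma w^*_\sigma\log_2(Vb_\sigma).
\]
It starts at zero. It rises by at least $1/8$ in each reweighting round, because $\log_2(1+\alpha)\ge\alpha$ on $[0,1]$. It never exceeds $(K+1)\log_2(V(1+I))$. This contradicts \eqref{eq:I}.
\end{proof}

In particular, if the planner returns nothing, then no $\epsilon$-clear trajectory exists.

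\subsection{Convergence rate with respect to time}

We use the following result of Jambulapati and Tian~\cite[Theorem~1]{JT}, which sharpens one of Sherman~\cite{Sherman}. Consider a game
\[
\min_{\xi}\max_{\theta}\ \xi^{\top}A\theta-g_1^{\top}\theta+g_2^{\top}\xi,
\]
where the coordinates of $\xi$ range over $[-1,1]$ and $\theta$ is a probability vector of length $J$. A pair with duality gap at most $\lambda$ can be computed deterministically in time $O(\mathrm{nnz}(A)\,\|A\|_{1\to1}\lambda^{-1}\log J)$. Here $\mathrm{nnz}$ counts nonzero entries, and $\|A\|_{1\to1}$ is the largest $\ell_1$ norm of a column.

Our main result follows.

\begin{theorem}\label{thm:main}
For every Lipschitz planning problem $P$ and $\epsilon\in(0,1/2]$, Flow-Plan solves $(P,\epsilon)$ with probability one. It makes $O(NB+N/\epsilon+\epsilon^{-2})$ simulator calls and runs in expected time $\tO(NB\epsilon^{-4})$. With a grid of controls, these bounds are at most
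\[
O\big(\epsilon^{-(d+m)}\big)\ \text{calls}\quad\text{and}\quad\tO\big(\epsilon^{-(d+m+4)}\big)\ \text{time}.
\]
If $L=0$, the time can be reduced by a factor $1/\epsilon$.
\end{theorem}
\begin{proof}
Correctness is Theorem~\ref{thm:correct}. Each execution uses at most $K$ calls to follow its controls. At most $2N$ executions use $B$ more, since each of these adds a probe or a hazard. Lemma~\ref{lem:count} now bounds the calls.

We store only sites that have had arcs. These sites, the arcs, and the three lists are indexed by position in balanced search trees.

A probe opens sites in at most $K$ layers, at $\tO(K)$ cost values, and at $\tO(1)$ state values. So there are $\tO(NK^2)$ open sites. Each has $O(B)$ arcs, because probes are more than $h$ apart and $r=O(h)$. An active frontier site lies within $O(h)$ of $z_I$ or of an open site of the previous layer. There are therefore $\tO(NBK^2)$ arcs in all.

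Each arc has at most $2q^n+1$ nonzero coefficients in \eqref{eq:game}, with absolute sum at most $3$. Divide $w$ by $K+1$, add a slack coordinate, map $[0,1]$ affinely to $[-1,1]$, and change the sign. This puts \eqref{eq:game} in the quoted form, with $\mathrm{nnz}(A)=\tO(NBK^2)$ and $\|A\|_{1\to1}=O(K)$. One game is thus built and solved in time $\tO(NBK^3)$. There are $\tO(K)$ rounds, for a total of $\tO(NBK^4)$.

The remaining work is smaller. A step of Draw involves only the $\tO(B)$ arcs of two layers whose head or tail is within $h$ of the particle. By \eqref{eq:accept} and Lemma~\ref{lem:count}, the expected number of draws is $O(N+K)$, so drawing takes expected time $\tO((N+K)KB)$. A new list entry lies near $\tO(K^2)$ sites, whose statuses are updated directly. The closures caused by lowering $\bar c$ are read from a priority queue of last-layer sites, keyed by the largest value of $c(z)+\phi(x)$ over nearby endpoints.

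If $L=0$, the weights $w^*$ of Theorem~\ref{thm:complete} are supported on sites with $|c(z)|\le h$. Keeping only these sites saves a factor $K$.
\end{proof}

\begin{corollary}
Run Flow-Plan with tolerances $2^{-1},2^{-2},\dots$ and keep the best solution. If $C^*_\delta\to C^*$ as $\delta\to0$, this planner is asymptotically optimal. If $C^*_\delta\le C^*+O(\delta)$, it reaches cost $C^*+\epsilon$ in expected time $\tO(\epsilon^{-(d+m+4)})$.
\end{corollary}
\begin{proof}
The run with tolerance $\delta$ achieves cost at most $C^*_\delta+\delta$, and the time bounds of successive runs grow geometrically.
\end{proof}

The same planner approximates the whole reachable set.

\begin{corollary}
For a Lipschitz planning problem, one can compute in expected time $\tO(B\epsilon^{-(d+3)})$ a set of states, each reached at time $1$ by a collision-free trajectory, with the following property. Every trajectory whose closed $\epsilon$-neighborhood lies in $F$ ends within $\epsilon$ of the set.
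\end{corollary}
\begin{proof}
Run Flow-Plan as if $L=0$ and $G=\emptyset$, and return the endpoints. The proof of Theorem~\ref{thm:complete} used the goal and cost hypotheses only to keep its last-layer sites from closing. They also stay unclosed if no endpoint is within $\epsilon$ of $y(1)$. The potential argument of Theorem~\ref{thm:correct} rules this out.
\end{proof}

For a control-affine system without obstacles, this gives an inner approximation of the time-$1$ reachable set, with Hausdorff error $\epsilon$, in expected time $\tO(\epsilon^{-(d+3)})$.

\subsection{Complexity Discussion}

The bounds depend on the packing number $N$ of the reachable set, so they improve when that set is thin. The factor $\epsilon^{-4}$ has four sources: the time layers, the cost axis, the iterations of the solver, and the rounds. None of these powers grows with dimension. The exponent $d+m+4$ is below $2d+m+1$ for $d>3$, and below $3d/2+m+1$ for $d>6$. For $d=12$ and $m=4$, the three exponents are $20$, $29$ and $23$.

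A horizon $T>1$ is handled by rescaling time, which multiplies $\Lambda$ by $T$. A free final time below a known bound is handled by adding to $U$ and $U_h$ an idle control with $f=0$, and deleting the idle steps from the result. This is valid because the proofs use the dependence of $f$ on $u$ only through \eqref{eq:net}.

The hidden factors are large. They include $(\log\epsilon^{-1})^{O(d)}$ and a constant exponential in $(d+m)\Lambda$. We have not implemented the planner and make no claim about its practical speed.

\section{Lower Bounds and Example Problems}

Three examples limit what any planner, randomized or not, can achieve.

\begin{theorem}\label{thm:lower}
For all $d,m\ge1$ there is a $\Lambda$ for which the following hold.
\begin{enumerate}
\item[(a)] A planner that solves $(P,\epsilon)$ with probability at least $1/2$, for all $P$ with $F=G=\R^d$, needs $\Omega(\epsilon^{-(d+m)})$ calls in the worst case.
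\item[(b)] If $d\ge2$, the same bound holds for the class of problems with $L=\Phi=0$ and arbitrary $F,G$.
\item[(c)] For every anytime planner, there are a single problem with $F=G=\R^d$ and a sequence $\epsilon_j\to0$ such that, almost surely, reaching cost $C^*+\epsilon_j$ takes at least $\epsilon_j^{-d+o(1)}$ calls.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof, subscripts on $x$ and $u$ denote coordinates. Let $v:[0,1]\to\R^d$ be piecewise linear, vanish on $[1/4,1]$, and take each of the values $2(d+1)\mathbf e_1,\dots,2(d+1)\mathbf e_d$.

Let $\epsilon$ be small and $\ell=20\epsilon$. There are $M=\Omega(\epsilon^{-(d+m)})$ disjoint open cubes of side $\ell$ in $[1/2,1]^{d+m}$ with centers in $\ell\Z^{d+m}$. Choose one uniformly, with center $(x^0,u^0)$, and define the \emph{needle}
\[
g(x,u)=\big[\ell/2-|(x,u)-(x^0,u^0)|\big]_+ .
\]

{\bf Needle.} For (a), take $x_I=0$, $D=v(u_1)$, $L=1-g$ and $\Phi=0$. The state $x^0$ can be reached by time $1/2$. Holding $u^0$ there gives cost at most $1-5\epsilon$, whereas a trajectory that avoids $\{g>0\}$ costs $1$.

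A call with $u_1<1/2$ never meets the needle. A call with $u_1\ge1/2$ and $g(x,u)=0$ does not move the state. So unless $(x,u)$ lies in the chosen cube, a call is answered as if $g=0$. Fix the planner's random choices and give it the answers for $g=0$. Its first $J$ calls name at most $J$ of the cubes. It therefore meets the needle within $J$ calls with probability at most $J/M$, and it cannot succeed otherwise.

{\bf Slots.} For (b), take $x_I=-\mathbf e_1$. Obtain $D$ from $v(u_1)$ by multiplying the last coordinate by $\min(1,[-x_1]_+)$ and then adding $g(x,u)\mathbf e_d$. Let
\begin{align*}
F&=\R^d\setminus\{x: x_1=0,\ \dist(x_d,\ell\Z)>\epsilon\},\\
G&=\{x: x_1>0,\ \dist(x_d,\ell\Z)>\epsilon\}.
\end{align*}
A solution must cross the wall $x_1=0$ through a slot and then change $x_d$, which only the needle can do.

An $\epsilon$-clear solution exists. Move $x_d$ to $x^0_d$, and then the other coordinates to those of $x^0$, in total time at most $1/2$. Hold $u^0$ until $x_d$ has increased by $3\epsilon$, which takes time at most $3/7$. Then rest with $u_1=1/4$. The counting argument of (a) applies unchanged.

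{\bf Nested needles.} For (c), take $x_I=0$, $D=v(u_1)$ and $L=0$. Let $\ell_j=2^{-(j+1)!}$ and $Q_0=[1/2,1]^d$. For $j\ge1$, split $Q_{j-1}$ into $M_j=(\ell_{j-1}/(2\ell_j))^d$ cubes of side $2\ell_j$. Let $A_j$ be the interior of a uniformly chosen one, and $Q_j$ the concentric closed cube of side $\ell_j$. Put
\[
\Phi(x)=1-\sum_{j\ge1}\big[\ell_j/2-\dist(x,Q_j)\big]_+ .
\]
The terms vary on the disjoint shells $A_j\setminus Q_j$, so $\Phi$ is $1$-Lipschitz. Its minimum is attained at the reachable point $\bigcap_jQ_j$.

Outside $A_j$, the value of $\Phi$ is determined by $A_1,\dots,A_{j-1}$, and it exceeds the minimum by more than $\epsilon_j=\ell_j/4$. As in (a), one of the first $M_j/j^2$ calls ends in $A_j$ with probability at most $1/j^2$. By the Borel--Cantelli lemma and Fubini's theorem, there is a fixed $\Phi$ for which this almost surely happens for only finitely many $j$. Finally, $M_j/j^2=\epsilon_j^{-d+o(1)}$.
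\end{proof}

By part (c), a rate such as the conditional $O(\epsilon^{-2}\ln\ln\epsilon^{-1})$ bound of~\cite{HZ} cannot extend to all Lipschitz problems when $d\ge3$. This is so for every planner, even if the constant may depend on the problem.

\section{Conclusion}

This paper shows that for bounded Lipschitz systems on a fixed horizon, planning to within $\epsilon$ of the best $\epsilon$-clear trajectory takes $\Theta(\epsilon^{-(d+m)})$ simulator calls in the worst case, and that the expected computation need exceed this only by a factor $\tO(\epsilon^{-4})$. Balancing a smoothed flow makes a lattice of width about $\epsilon$ sufficient, where the standard analysis of pruning asks for width $\epsilon^2$.

It remains open how much of the additive $4$ in the exponent is necessary. It would also be useful to handle discontinuous costs and state-dependent control sets, which the formulation of~\cite{HZ} allows, and to learn whether such flows can guide a practical tree planner.

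\begin{thebibliography}{99}
\bibitem{HZ} K. Hauser and Y. Zhou, ``Asymptotically optimal planning by feasible kinodynamic planning in state-cost space,'' arXiv:1505.04098, 2015; \emph{IEEE Trans. Robotics}, vol.~32, no.~6, 2016.
\bibitem{KGSBBH} M. Kleinbort, E. Granados, K. Solovey, R. Bonalli, K. E. Bekris, and D. Halperin, ``Refined analysis of asymptotically-optimal kinodynamic planning in the state-cost space,'' in \emph{ICRA}, 2020.
\bibitem{LK} S. M. LaValle and J. J. Kuffner, ``Randomized kinodynamic planning,'' \emph{Int. J. Robotics Research}, vol.~20, no.~5, 2001.
\bibitem{HKLR} D. Hsu, R. Kindel, J.-C. Latombe, and S. Rock, ``Randomized kinodynamic motion planning with moving obstacles,'' \emph{Int. J. Robotics Research}, vol.~21, no.~3, 2002.
\bibitem{LLB} Y. Li, Z. Littlefield, and K. E. Bekris, ``Asymptotically optimal sampling-based kinodynamic planning,'' \emph{Int. J. Robotics Research}, vol.~35, no.~5, 2016.
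\bibitem{MF} M. Moncton and E. Frew, ``Achieving asymptotic near-optimality without $\delta$-similarity,'' arXiv:2609.04464, 2026.
\bibitem{DH} S. A. Deshpande and J. P. How, ``Dispersive forward tree search for optimal control: Coverage, complexity, and computation,'' arXiv:2608.26314, 2026.
\bibitem{BL} J. Barraquand and J.-C. Latombe, ``Nonholonomic multibody mobile robots: Controllability and motion planning in the presence of obstacles,'' \emph{Algorithmica}, vol.~10, 1993.
\bibitem{PF} B. Paden and E. Frazzoli, ``A generalized label correcting method for optimal kinodynamic motion planning,'' arXiv:1607.06966, 2016.
\bibitem{BR} W.-J. Beyn and J. Rieger, ``Numerical fixed grid methods for differential inclusions,'' \emph{Computing}, vol.~81, 2007.
\bibitem{RW} J. Rieger and K. Wawryk, ``Efficient space-time discretizations for tracking the boundaries of reachable sets,'' arXiv:2502.13381, 2025.
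\bibitem{CL} M. G. Crandall and P.-L. Lions, ``Two approximations of solutions of Hamilton--Jacobi equations,'' \emph{Math. Comp.}, vol.~43, 1984.
\bibitem{KD} H. J. Kushner and P. Dupuis, \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}, 2nd ed. Springer, 2001.
\bibitem{Vinter} R. Vinter, ``Convex duality and nonlinear optimal control,'' \emph{SIAM J. Control Optim.}, vol.~31, 1993.
\bibitem{LHPT} J. B. Lasserre, D. Henrion, C. Prieur, and E. Tr\'elat, ``Nonlinear optimal control via occupation measures and LMI-relaxations,'' \emph{SIAM J. Control Optim.}, vol.~47, 2008.
\bibitem{AGS} L. Ambrosio, N. Gigli, and G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.
\bibitem{Krylov} N. V. Krylov, ``On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients,'' \emph{Probab. Theory Related Fields}, vol.~117, 2000.
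\bibitem{SK} R. Shome and L. E. Kavraki, ``Asymptotically optimal kinodynamic planning using bundles of edges,'' in \emph{ICRA}, 2021.
\bibitem{HOT} W. H\"onig, J. Ortiz-Haro, and M. Toussaint, ``db-A*: Discontinuity-bounded search for kinodynamic mobile robot motion planning,'' in \emph{IROS}, 2022.
\bibitem{VATM} J. Verhagen, J. Arrizabalaga, J. Tumova, and Z. Manchester, ``Graphs of trajectory bundles for nonlinear motion planning,'' arXiv:2610.32365, 2026.
\bibitem{KKL} S. Kakade, M. Kearns, and J. Langford, ``Exploration in metric state spaces,'' in \emph{ICML}, 2003.
\bibitem{BG} I. B\'ar\'any and V. S. Grinberg, ``On some combinatorial questions in finite-dimensional spaces,'' \emph{Linear Algebra Appl.}, vol.~41, 1981.
\bibitem{Sherman} J. Sherman, ``Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow,'' in \emph{STOC}, 2017.
\bibitem{JT} A. Jambulapati and K. Tian, ``Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations,'' in \emph{NeurIPS}, 2023; arXiv:2303.15627.
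\bibitem{BGS} A. Bernstein, M. Probst Gutenberg, and T. Saranurak, ``Deterministic decremental reachability, SCC, and shortest paths via directed expanders and congestion balancing,'' in \emph{FOCS}, 2020.
\bibitem{CT} C.-S. Chow and J. N. Tsitsiklis, ``The complexity of dynamic programming,'' \emph{J. Complexity}, vol.~5, 1989.
\bibitem{Sandberg} M. Sandberg, ``The forward Euler scheme for nonconvex Lipschitz differential inclusions converges with rate one,'' arXiv:0901.4811, 2009.
\bibitem{SBD} S. Sager, H. G. Bock, and M. Diehl, ``The integer approximation error in mixed-integer optimal control,'' \emph{Math. Programming}, vol.~133, 2012.
\end{thebibliography}

\end{document}
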